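# Smoothing along contours by total variation: convergence exponents in surface estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that isotropic total variation regularisation, in its continuum form, gains the benefit of averaging along contours without a preliminary estimate of them. All rates hold away from the boundary and up to logarithmic factors. The main tool is a pointwise bound that needs no smoothness. Consider Gaussian regression on a planar grid of $n$ points, and any $C^2$ surface with nondegenerate critical points and some curved contour. For penalty constants $\lambda$ between $n^{-1/2}$ and a small constant, the $L^2$ error has order exactly $\lambda+n^{-1/3}\lambda^{-1/6}$. The best rate is therefore $n^{-2/7}$, whereas earlier theory gives $n^{-1/4}$. The axis-aligned penalty cannot improve on $n^{-1/4}$ in the supremum norm where the gradient is oblique. In two and three dimensions, for regression and for densities, the suitably tuned isotropic estimator attains the minimax rate for monotone Hölder transforms of $C^\beta$ functions without critical points, $1<\beta\le2$, subject to a resolution condition.

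*AMS subject classifications:* primary 62G08; secondary 62G07, 62G20

*Keywords:* Contour; Curvature; Fused lasso; Minimax rate; Total variation; Variance reduction

## 1. Introduction

We show that the total variation estimator of a surface behaves like an average along contours, and we determine how much accuracy this brings. Our starting point is the work of Cheng and Hall [5], who reduced the variance of a bivariate estimator by averaging it along a parabola fitted to the contour. Their method involves a nonconvex fit at each point, and their theory needs more than two derivatives of the surface. It leaves open whether the gain can be had directly from raw data, in more than two dimensions, or when the surface is rough across its contours.

The total variation of a surface is the integrated length of its contours. Penalising it, as proposed by Rudin, Osher and Fatemi [14], therefore smooths all the contours at once by convex optimisation. We obtain three kinds of result about this estimator. All concern the interior of the domain, and in this section we ignore logarithmic factors.

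Firstly, for any bounded surface, the estimator is controlled on almost the whole of a ball by the values of the surface on that ball. In the plane, with sample size $n$ and penalty constant $\lambda\ge n^{-1/2}$, the uncontrolled rim occupies a fraction $(n\lambda^2)^{-2/3}$ of the radius, plus a few bin widths. Rolling balls along contours then gives pointwise error bounds. In two and three dimensions, with suitable tuning, these match the minimax rate for monotone Hölder transforms of $C^\beta$ functions without critical points, where $1<\beta\le 2$. This requires the optimal window to be no thinner than the spacing of the data.

Secondly, we find the exact exponent for smooth surfaces in Gaussian regression on a planar grid. For every $C^2$ surface with nondegenerate critical points and some curved contour, the smallest $L^2$ error over all small $\lambda$ has order $n^{-2/7}$. Away from critical points, the systematic error is $\lambda$ times the curvature of the contour.

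Thirdly, the gain depends on the isotropy of the penalty. The axis-aligned penalty, which defines the two-dimensional fused lasso, is within a factor $\sqrt2$ of the isotropic one. Yet near any point of a $C^2$ surface with oblique gradient, its supremum error is at least $n^{-1/4}$ for every $\lambda\le1$.

Statistical theory for total variation penalties goes back to Mammen and van de Geer [12]. On planar grids, Hütter and Rigollet [7] and Sadhanala, Wang and Tibshirani [15] obtained global risk bounds which give the rate $n^{-1/4}$ for a nonconstant smooth surface. Faster rates are known for surfaces that are constant on rectangles; see Chatterjee and Goswami [4], and Zhang [18], who also studies elementwise errors. We know of no earlier improvement on $n^{-1/4}$ for smooth surfaces with curved contours. Convergence of level sets under small deterministic noise is treated in [3,8].

The minimax exponent in Theorem 3.2 is that of Juditsky, Lepski and Tsybakov [9]. They attained it in white noise, on a larger class, by pointwise selection among oriented kernels. What is new in that theorem is that the standard convex estimator attains it.

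Several ideas in the proofs have precedents. The scaling in Section 2.3 is that of an interface in a random field [6], studied rigorously for a linearised model in [13]. Lemma 4.1 is an anisotropic relative of the bounds of noise by perimeter in [7,10]. Differential inequalities for volumes are classical in the theory of minimal surfaces [11]. Our lower bounds isolate one Gaussian coordinate, in the manner of Aizenman and Wehr [1].

Section 2 defines the estimator and explains the exponents informally. Section 3 states the results, and Section 4 proves them.

## 2. Methodology

### 2.1. The method

Let $\Omega=(0,1)^d$, where $d\ge2$, and let $g$ be a function on $\Omega$ with $|g|\le M$. Divide $\Omega$ into cubic bins of side $b\ge n^{-1/d}$. We start from an elementary estimator $\hat g$, constant on bins, in one of two models.

**(R)** We observe $Y_i=g(x_i)+\varepsilon_i$, where the $x_i$ are the centres of the $n$ cubes of a regular partition of $\Omega$ and the $\varepsilon_i$ are independent $N(0,\sigma^2)$, with $\sigma>0$ fixed. On each bin, $\hat g$ is the mean of the responses there. If $b=n^{-1/d}$, then $\hat g$ is the raw data.

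**(D)** We observe $n$ independent points with density $g$, and $\hat g$ is their histogram.

The estimator $\tilde g=\tilde g_\lambda$ is the unique minimiser of
$$\tfrac12\int_\Omega(f-\hat g)^2+\lambda|Df|,\tag{2.1}$$
where $|Df|$ is the total variation of $f$ in $\Omega$. For smooth $f$, $|Df|$ is the integral of the Euclidean norm of $\nabla f$. The minimum is over all square-integrable functions of bounded variation; finite-difference approximations to (2.1) are not analysed here.

In model (D), $\tilde g$ is a probability density. This follows on comparing it with its positive part and with $\tilde g+\text{const}$.

### 2.2. Contours of the estimator

We use the following known property [2]. For each $t$, the indicator of $E=\{\tilde g>t\}$ minimises
$$\lambda|Df|+\int_\Omega(t-\hat g)f\quad\text{over }f:\Omega\to[0,1].\tag{2.2}$$

To see this, note that optimality in (2.1) means $\int(\hat g-\tilde g)f\le\lambda|Df|$ for all $f$, with equality at $f=\tilde g$. By the coarea formula, equality holds at $f=1_E$ for almost every $t$, and by lower semicontinuity it holds for every $t$. Thus (2.2) is at least $\int(t-\tilde g)f\ge\int_E(t-\tilde g)$, with equality at $1_E$.

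### 2.3. Why the estimator averages along contours

This subsection is heuristic. Take $d=2$ and suppose the gradient of $g$ has order one. Displace a contour by a distance $w$ along a length $\ell\gg w$. Apart from a term due to curvature, the penalty in (2.2) rises by about $\lambda w^2/\ell$ and the deterministic part of the integral by about $w^2\ell$. The noise contributes about $(w\ell/n)^{1/2}$. The three quantities balance when
$$\ell=\lambda^{1/2},\qquad w=n^{-1/3}\lambda^{-1/6}.$$
So $\tilde g$ resembles an average over a long, thin window lying along the contour, like the kernel of [5].

## 3. Theoretical properties

Put $L=\log n$. "With high probability" means with probability $1-O(n^{-K})$, for any fixed $K$. Positive constants $c,C$ may depend on $K$ and on the fixed quantities in each statement, but not on $n$ or $\lambda$. Pointwise statements about $\tilde g$ refer to its Lebesgue points. Throughout, $U$ is a fixed compact subset of $\Omega$, and $B(x,\rho)$ is the open ball with centre $x$ and radius $\rho$.

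### 3.1. A bound without smoothness

Define
$$\eta=L^5(n\lambda^2)^{-2/3}\quad(d=2),\qquad \eta=L^7(n\lambda^2b^{d-2})^{-1}\quad(d\ge3).$$

**Theorem 3.1.** *Assume* (R) *or* (D). *The following holds with high probability, uniformly in $g$. For every $\lambda\le1$ with $\eta\le\frac12$, and every ball $\mathcal B=B(x_0,\rho+db)\subseteq\Omega$ with $\rho>0$,*
$$\inf_{\mathcal B}g-\frac{24d\lambda}{\rho}\le\tilde g(x)\le\sup_{\mathcal B}g+\frac{24d\lambda}{\rho}\qquad\text{for }x\in B(x_0,(1-\eta)\rho).\tag{3.1}$$

Without noise, a bound of this kind follows by comparison with the explicit solution for a ball [16]. The content of the theorem is that noise spoils it only in a thin rim.

### 3.2. Rough surfaces with smooth contours

Let $0<\gamma\le1$, $1<\beta\le2$ and $M\ge2$. Let $\mathcal G$ be the class of functions $g=\phi\circ\psi$ with $|g|\le M$, where $\phi$ is nondecreasing and
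$$|\phi(t)-\phi(t')|\le M|t-t'|^\gamma,\qquad M^{-1}\le|\nabla\psi|\le M,$$
$$|\nabla\psi(x)-\nabla\psi(x')|\le M|x-x'|^{\beta-1}.$$
In model (D), $g$ must also be a density. Put
$$w_n=n^{-1/\{2\gamma+1+(d-1)/\beta\}}.$$
We assume $w_n\ge n^{-1/d}$, or equivalently
$$2\gamma\ge(d-1)(1-1/\beta).\tag{3.2}$$

**Theorem 3.2.** *Assume* (R) *or* (D), *and* (3.2). *Suppose either $d=2$ and $b=O(w_n)$, or $d=3$ and $b\asymp w_n$. Take $\lambda=w_n^{\gamma-1+2/\beta}$. Then with high probability, uniformly in $g\in\mathcal G$,*
$$\sup_U|\tilde g-g|\le CL^7w_n^\gamma.$$
*Conversely, for each $x\in\Omega$, all large $n$ and every estimator $T$,*
$$\sup_{g\in\mathcal G}P\{|T-g(x)|\ge cw_n^\gamma\}\ge c.$$

For $\gamma=1$ and $\beta=2$, the rates are $n^{-2/7}$ in two dimensions and $n^{-1/4}$ in three. The corresponding minimax rates for general Lipschitz surfaces are $n^{-1/4}$ and $n^{-1/5}$. The tuning depends on $(\gamma,\beta)$, and we make no claim of optimality for $d\ge4$.

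### 3.3. Systematic and stochastic error

From now on in this section, $d=2$. Define
$$\delta_\lambda=n^{-1/3}\lambda^{-1/6},\qquad\lambda_n=n^{-1/2}L^4,\qquad\kappa=\operatorname{div}(\nabla g/|\nabla g|).$$
Thus $\kappa(x)$ is the signed curvature of the contour through $x$.

**Theorem 3.3.** *Assume* (R) *or* (D), *with $b\asymp n^{-1/2}$. Let $g$ be $C^2$ in a neighbourhood of $U$.*

(a) *There is $\lambda_0>0$ such that, with high probability, for all $\lambda\in[\lambda_n,\lambda_0]$ and $x\in U$,*
$$|\tilde g(x)-g(x)|\le L^3\delta_\lambda+\frac{C\lambda}{\max\{|\nabla g(x)|,\lambda^{1/3}\}}.\tag{3.3}$$

(b) *Suppose $\nabla g\ne0$ on $U$. For each $\epsilon>0$ there is $\lambda_0>0$ such that, with high probability, for all $\lambda\in[\lambda_n,\lambda_0]$,*
$$\sup_U|\tilde g-g-\lambda\kappa|\le\epsilon\lambda+L^3\delta_\lambda.\tag{3.4}$$

### 3.4. The exact exponent

Both error terms are really present for each individual surface.

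**Theorem 3.4.** *Assume* (R), *with $b=n^{-1/2}$. Let $U$ be a closed disc near which $g$ is $C^2$. Suppose the Hessian of $g$ is nonsingular at each critical point in $U$, and that $\kappa\ne0$ at some noncritical point of $U$. Then there are $\lambda_0,C>0$ such that, with high probability,*
$$L^{-C}(\lambda+\delta_\lambda)\le\|\tilde g_\lambda-g\|_{L^2(U)}\le L^C(\lambda+\delta_\lambda)\quad\text{for all }\lambda\in[\lambda_n,\lambda_0],$$
$$\|\tilde g_\lambda-g\|_{L^2(U)}\ge L^{-C}n^{-1/4}\quad\text{for all }\lambda\in(0,\lambda_n).$$
*The lower bounds also hold in $L^1(U)$. In particular,*
$$\inf_{0<\lambda\le\lambda_0}\|\tilde g_\lambda-g\|_{L^2(U)}=n^{-2/7}L^{O(1)},$$
*and this order is attained at $\lambda=n^{-2/7}$.*

The bounds are simultaneous in $\lambda$, so they cover data-driven choices in $(0,\lambda_0]$. The rate $n^{-2/7}$ is slower than the minimax rate $n^{-1/3}$ for $C^2$ surfaces. Thus the estimator makes full use of two derivatives along the contours, but of only one across them. The powers of $L$ have not been optimised, and we do not obtain a limit distribution.

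### 3.5. The axis-aligned penalty

Let $\tilde g^{\,\square}_\lambda$ minimise (2.1) when the Euclidean norm of the gradient is replaced by its $\ell^1$ norm $|\cdot|_1$. Averaging over bins increases neither term of that criterion. Hence $\tilde g^{\,\square}_\lambda$ is constant on bins, and it is the fused lasso on the grid.

**Theorem 3.5.** *Assume* (R), *with $b=n^{-1/2}$. Suppose $g$ is $C^2$ near an interior point of $U$ at which both partial derivatives are nonzero. Then with high probability,*
$$\inf_{0<\lambda\le1}\ \sup_U|\tilde g^{\,\square}_\lambda-g|\ge L^{-C}n^{-1/4}.$$

The reason is that all monotone curves between two points have the same $\ell^1$ length. The term $\lambda w^2/\ell$ of Section 2.3 is then absent.

## 4. Proofs

Write $\bar g=E\hat g$ and $\xi=\hat g-\bar g$, with $\xi=0$ outside $\Omega$. Put $\xi(f)=\int f\xi$ and $\xi(A)=\xi(1_A)$. Let $|A|$ and $\operatorname{Per}(A)$ denote volume and perimeter. Standard facts about sets of finite perimeter may be found in [11].

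### 4.1. Two lemmas

A *chart of size* $\rho$, where $n^{-1}\le\rho\le C$, is a diffeomorphism $\Phi$ of $[0,1]^d$ onto a set $\mathcal D$ such that $|\Phi(u)-\Phi(u')|\asymp\rho|u-u'|$, with fixed constants. Its *leaves* are the images of the hyperplanes $u_d=\text{const}$. Let $T(f)$ be the total variation of the component of $Df$ tangent to the leaves. Define
$$\theta(s)=(ns)^{-1/2}\quad(d=2),\qquad\theta(s)=(nb^{d-2})^{-1/2}\quad(d\ge3).$$

**Lemma 4.1.** *Fix a family of at most $n^C$ charts. With high probability, for each chart, each $s\in[n^{-1},1]$ and each $f$ of bounded variation on $\mathcal D$,*
$$\Big|\int_{\mathcal D}f\xi\Big|\le CL^2\theta(s)\{T(f)+s|Df|+\rho^{-1}\|f\|_1\},\tag{4.1}$$
*where the quantities on the right are computed in $\mathcal D$.*

*Proof.* Let $S$ be a fixed set, and let $v_S$ be the largest volume of its intersection with a bin. The variance of $\xi(S)$ is at most $C|S|v_S/(nb^d)$. In model (D), its summands are bounded by $v_S/(nb^d)$, which is at most $\{|S|v_S/(nb^d)\}^{1/2}$. The Gaussian tail bound, or Bernstein's inequality, therefore gives
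$$|\xi(S)|\le CL\{|S|v_S/(nb^d)\}^{1/2}$$
with high probability, simultaneously for polynomially many sets. In particular, $\|\xi\|_\infty\le CL$.

We may take $s$ to be a power of 2. For $0\le j\le j_*=\lceil2\log_2n\rceil$, divide the unit cube into boxes with sides $2^{-j},\dots,2^{-j},s2^{-j}$. Let $P_j$ denote averaging over their images, and put $r_j=2^{-j}\rho$. Each image $S$ satisfies
$$|S|\asymp sr_j^d,\qquad v_S\le C(r_j\wedge b)^{d-1}(sr_j\wedge b).$$
Consequently,
$$\|P_j\xi\|_\infty\le CL\{n(r_j\vee b)^{d-1}(sr_j\vee b)\}^{-1/2}\le CL\theta(s)/r_j.$$
The Poincaré inequality on a box, applied one coordinate at a time, gives
$$\|P_{j+1}f-P_jf\|_1\le\|f-P_jf\|_1\le Cr_j\{T(f)+s|Df|\}.$$
Insert these bounds in the identity
$$\int f\xi=\int P_0f\,P_0\xi+\sum_{j<j_*}\int(P_{j+1}f-P_jf)P_{j+1}\xi+\int(f-P_{j_*}f)\xi.$$
Since $j_*=O(L)$ and $r_{j_*}\le Cn^{-2}\le C\theta(s)$, we obtain (4.1). ∎

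The identity chart, with $s=1$, yields
$$|\xi(f)|\le CL^2\theta(1)(|Df|+\|f\|_1).\tag{4.2}$$
Henceforth put $s=(\eta/L)^{1/2}$, which solves $L^3\theta(s)=\lambda s$. If $\lambda\le1$ and $\eta\le\frac12$, then $n^{-1/2}\le s\le1$. For $f$ supported in the image of a chart, (4.1) becomes
$$|\xi(f)|\le C\lambda L^{-1}\{sT(f)+s^2|Df|+s\rho^{-1}\|f\|_1\}.\tag{4.3}$$

Bound (4.3) also holds simultaneously for all functions supported in shells
$$\{z:\rho/2\le|z-x_0|\le2\rho\},\qquad |x_0|\le C,\quad n^{-1}\le\rho\le C,$$
with the spheres about $x_0$ as leaves. Indeed, such a shell lies in a wider shell with dyadic radii and with centre on a grid of mesh $n^{-3}$. The wider shell splits into the images of $2d$ charts, obtained by radial projection of the faces of a cube. Moving the centre changes $T(f)$ by at most $Cn^{-2}|Df|$, which is absorbed in $s|Df|$.

We work from now on with large $n$, on the event where these bounds hold.

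**Lemma 4.2.** *Suppose $\lambda\le1$ and $\eta\le\frac12$. Let $E=\{\tilde g>t\}$, let $V\subseteq\Omega$ be open, and let $\zeta(z)=\pm|z-x_0|+\mathrm{const}$. Put*
$$e=\nabla\zeta,\qquad A_r=E\cap V\cap\{\zeta<r\},\qquad m(r)=|A_r|.$$
*Suppose that $A_{r_1}$ lies, up to a null set, in a compact subset of $V$. Then for almost every $r<r_1$,*
$$\tfrac12\lambda\operatorname{Per}(A_r)+\int_{A_r}(t-\bar g)\le2\lambda m'(r).\tag{4.4}$$
*If $A_{r_1}$ also lies in one of the above shells about $x_0$, then*
$$\int_{A_r}(t-\bar g-\lambda\operatorname{div}e)\le C\lambda\Big\{\frac{\eta\,m'(r)}{L^2}+\frac{m(r)}{L\rho}\Big\}.\tag{4.5}$$

*Proof.* For almost every $r$, the reduced boundary of $A=A_r$ has two parts. One lies on $\{\zeta=r\}$, with area $m'$ and outer normal $e$. The other, $\Sigma$, belongs to the reduced boundary of $E$; let $\nu$ be its outer normal. Removing $A$ from $E$ exchanges the second part for the first. By (2.2),
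$$\lambda\{\operatorname{Per}(A)-2m'\}+\int_A(t-\bar g)\le\xi(A).\tag{4.6}$$
Since $|A|\le\operatorname{Per}(A)$ and $\theta(1)\le\lambda L^{-3}$, (4.2) gives $\xi(A)\le\frac12\lambda\operatorname{Per}(A)$. This proves (4.4).

Next put $X=\int_\Sigma(1+e\cdot\nu)\ge0$. The divergence theorem gives
$$\operatorname{Per}(A)-2m'=X-\int_A\operatorname{div}e.$$
In particular, $\operatorname{Per}(A)\le X+2m'+Cm/\rho$. Only $\Sigma$ contributes to $T(1_A)$, and there
$$s\{1-(e\cdot\nu)^2\}^{1/2}\le1+e\cdot\nu+\tfrac12s^2.$$
Hence (4.3) gives $\xi(A)\le C\lambda L^{-1}(X+s^2m'+m/\rho)$. The term in $X$ is absorbed by the term $\lambda X$ on the left of (4.6), and (4.5) follows. ∎

We record a consequence for $A_r=E\cap B(x_0,r)$. Let $\mu(r)$ be the radius of a ball of volume $m(r)$. If $t-\bar g\ge\tau$ on $B(x_0,r)$, then (4.4) and the isoperimetric inequality give
$$\mu'(r)\ge\frac14+\frac{\tau\mu(r)}{2d\lambda}\quad\text{for almost every such }r\text{ with }\mu(r)>0.\tag{4.7}$$

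### 4.2. Proof of Theorem 3.1

The noise bounds are two-sided, so by a change of sign it suffices to prove the upper bound. Put $R=\rho+b/2$ and $t=\sup_{\mathcal B}g+24d\lambda/R$. Every bin meeting $B(x_0,R)$ lies in $\mathcal B$. Thus $t-\bar g\ge24d\lambda/R$ on $B(x_0,R)$.

By (4.7), $\mu'\ge\frac14+12\mu/R$ wherever $\mu>0$. The second term gives $\mu(3R/4)\le e^{-3}R<R/16$. The first then gives $\mu(R/2)=0$.

So $A_R$ lies in a shell on which $\operatorname{div}e\le2d/R$, and (4.5) yields
$$m(r)\le C\eta RL^{-2}m'(r)\quad\text{for almost every }r\in(R/2,R).$$
Therefore $m((1-\eta)R)\le\exp(-L^2/C)$, and so $\mu((1-\eta)R)\le b/16$. Using $\mu'\ge\frac14$ again, we see that $\mu$ vanishes at $(1-\eta)R-b/4\ge(1-\eta)\rho$. Hence $\tilde g\le t$ on $B(x_0,(1-\eta)\rho)$. ∎

### 4.3. Proof of Theorem 3.2

Suppose $\eta\le\frac14$ and $b\le\rho$. Given $x$ and a unit vector $e_0$, put $x_0=x-(1-2\eta)\rho e_0$. Then $x\in B(x_0,(1-\eta)\rho)$. Expanding $|z-x_0|^2$ shows that
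$$e_0\cdot(z-x)\le C(\eta\rho+b)-\frac{|z-x|^2}{2\rho}\quad\text{for }z\in B(x_0,\rho+db).\tag{4.8}$$

Write $w=w_n$. Take $x\in U$, $e_0=\nabla\psi(x)/|\nabla\psi(x)|$ and $\rho=c_0w^{2/\beta-1}$. Here $c_0\le1/(2M^2)$ is small enough for the ball to lie in $\Omega$. In both dimensions, the choices of $\lambda$ and $b$ give $\eta\le CL^7w^{2-2/\beta}\to0$. Hence $\eta\rho\le CL^7w$, while $\lambda/\rho=w^\gamma/c_0$.

For $v\ge0$ we have $v^\beta\le w+v^2w^{1-2/\beta}$. By Taylor's formula and (4.8), on $B(x_0,\rho+db)$,
$$\psi(z)-\psi(x)\le CL^7w-\frac{|z-x|^2}{2M\rho}+M|z-x|^\beta\le CL^7w.$$
Since $\phi$ is nondecreasing, $g\le g(x)+CL^7w^\gamma$ on this ball. Theorem 3.1 now bounds $\tilde g(x)-g(x)$ from above. Replacing $e_0$ by $-e_0$ bounds it from below.

For the converse, write $z=(z',z_d)$. Let $k$ be a smooth, compactly supported function with $0\le k\le1$ and $k(0)=1$. For $j=0,1$, put
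$$\psi_j(z)=z_d-x_d+jcw\,k\{(z'-x')/w^{1/\beta}\},\qquad\phi(t)=1+\min(t_+,w)^\gamma.$$
For small $c$, both functions $\phi\circ\psi_j$ satisfy the conditions defining $\mathcal G$. They differ by $(cw)^\gamma$ at $x$ and by at most $w^\gamma$ everywhere. They agree outside a box of volume $Cw^{1+(d-1)/\beta}=Cn^{-1}w^{-2\gamma}$.

In model (R), this box contains $O(w^{-2\gamma})$ design points, by (3.2). In model (D), divide the two functions by their integrals, which lie in $[1,2]$ and differ by $O(n^{-1}w^{-\gamma})$. In either case, the Kullback–Leibler divergence between the laws of the data is bounded. The two error probabilities of any test then have a sum bounded away from zero [17, Chapter 2], which proves the claim. ∎

### 4.4. Proof of Theorem 3.3

Put $\delta=(\lambda\eta)^{1/2}=L^{5/2}\delta_\lambda$. Uniformly in $\lambda\in[\lambda_n,1]$, we have $\eta\to0$, $\delta\to0$ and $b\le\delta$. Fix $x\in U$ and write $\nabla g(x)=ae_0$, where $a\ge0$ and $|e_0|=1$. By symmetry, it suffices to bound $\tilde g(x)$ from above.

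*Part* (a). Take
$$\rho=\min\{(\lambda/\eta)^{1/2},\ \max(c_0a,\lambda^{1/3})\},$$
with $c_0$ and $\lambda_0$ small. On the ball in (4.8),
$$g(z)-g(x)\le C(\eta\rho+b)+\{C-a/(2\rho)\}|z-x|^2.$$
If $\rho\le c_0a$, the last term is nonpositive. Otherwise $\rho\le\lambda^{1/3}$, and that term is at most $C\rho^2\le C\lambda/\rho$. Theorem 3.1 gives $\tilde g(x)-g(x)\le C(\delta+\lambda/\rho)$, which implies (3.3).

*Part* (b). Constants may now depend on $\epsilon$. Choose $k\in[\kappa(x)+\epsilon/4,\kappa(x)+\epsilon/2]$ with $|k|\ge\epsilon/8$. Put
$$x_0=x-e_0/k,\qquad\zeta(z)=\operatorname{sgn}(k)\,(|z-x_0|-|k|^{-1}).$$
At $x$ we have $\zeta=0$, $e=e_0$ and $\operatorname{div}e=k$. Use as coordinates $\zeta$ and the arc length $u$ along the circle $\{\zeta=0\}$. Then
$$g(z)-g(x)=a\zeta-\tfrac12a\{k-\kappa(x)\}u^2+O(\zeta^2+|\zeta u|)+o(u^2),$$
uniformly in $x\in U$. So there is $r_0>0$, independent of $x$, such that on $V=B(x,r_0)$,
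$$g(z)\le g(x)+C\zeta(z)_+-c|z-x|^2,\qquad\operatorname{div}e\le\kappa(x)+\tfrac34\epsilon.\tag{4.9}$$
We may assume that $V$ lies in the shell of size $|k|^{-1}$ about $x_0$.

Put $t=g(x)+\lambda\{\kappa(x)+\epsilon\}+C_1\delta$. Part (a), applied to a slightly larger compact set, gives $\tilde g\le g+C\lambda+o(1)$ on $V$. With (4.9), this shows that $A_{2\delta}\subseteq B(x,r_0/2)$ if $\lambda_0$ is small. Thus Lemma 4.2 applies.

If $C_1$ is large, the integrand in (4.5) is at least $\epsilon\lambda/4+\delta$ on $A_{2\delta}$. Hence
$$\delta\,m(r)\le C\lambda\eta L^{-2}m'(r)=C\delta^2L^{-2}m'(r)\quad\text{for almost every }r<2\delta.$$
It follows that $|E\cap B(x,\delta)|\le m(\delta)\le\exp(-L^2/C)$.

Finally, apply (4.7) to balls centred at $x$ with radii at most $\delta$. There $t-\bar g\ge-C\lambda$ and $\mu=o(\delta)$, so $\mu'\ge\frac18$ wherever $\mu>0$. Thus $E\cap B(x,\delta/2)$ is null, and $\tilde g(x)\le t$. Since $C_1\delta\le L^3\delta_\lambda$, this proves (3.4). ∎

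### 4.5. Proof of Theorem 3.4

Near a nondegenerate critical point, $|\nabla g|$ is at least a constant times the distance to that point. The square of the last term in (3.3) therefore has integral $O(\lambda^2L)$. This proves the upper bound.

Choose a closed disc $U'$, interior to $U$, on which neither $\nabla g$ nor $\kappa$ vanishes. If $n^{-2/7}L^3\le\lambda\le\lambda_0$, then $L^3\delta_\lambda=o(\lambda)$, and (3.4) gives $|\tilde g-g|\ge c\lambda$ on $U'$.

It remains to treat $\lambda\le n^{-2/7}L^3$, where $\lambda\le L^{7/2}\delta_\lambda$. We may consider one $\lambda$ at a time, provided the probability bounds are uniform. Indeed, adding the optimality inequalities for $\lambda$ and $\lambda'$ gives, with high probability,
$$\|\tilde g_\lambda-\tilde g_{\lambda'}\|_2^2\le|\lambda-\lambda'|\,|D\hat g|\le n|\lambda-\lambda'|.\tag{4.10}$$
So a union bound over a grid of mesh $n^{-6}$ suffices.

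The idea is that an overly accurate estimator would have two neighbouring contours that can be exchanged cheaply. Their costs would then nearly agree, which the noise between them makes unlikely.

*Step 1: windows.* We shall choose lengths $r,H,w$ and an area $v$ such that
$$4w\le H,\qquad(r+H)^2+b=o(r\wedge w),\qquad v=o(rw),\qquad rH\le n^{-c}.\tag{4.11}$$
Given $x\in U'$, put $a=|\nabla g(x)|$. Use orthonormal coordinates $(u,y)$ centred at $x$, with the $y$-axis along $-\nabla g(x)$. On the window $Q=(-r,r)\times(-H,H)$, both $g$ and $\bar g$ equal $g(x)-ay+o(w)$.

For $F\subseteq Q$ and $j=0,1$, define the *$j$-misfit* of $F$ to be
$$\big(F\cap\{y>jw+w/4\}\big)\cup\big((Q\setminus F)\cap\{y<jw-w/4\}\big).$$
Put $t_j=g(x)-jaw$ and $E_j=\{\tilde g>t_j\}$. On the $j$-misfit of $E_j\cap Q$ we have $|\tilde g-g|\ge aw/8$. Hence both misfits have area at most $v$ if
$$\int_Q|\tilde g-g|\le awv/8.\tag{4.12}$$

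Let $\mathcal C_j$ be a nonempty deterministic class of subsets of $Q$, of finite perimeter, whose $j$-misfits have area at most $v$. Let $\varphi:Q\to[0,1]$ be a cutoff equal to 1 on $(-r/2,r/2)\times(0,w)$. Define
$$W(F)=\lambda\int_Q\varphi\,|D1_F|-\int_{F\cap Q}\varphi\,\xi,\qquad k_j=\inf_{F\in\mathcal C_j}W(F).$$
Steps 3 and 4 will show, for suitable choices and with high probability, that in every window used,
$$(4.12)\text{ implies }|k_0-k_1|\le J,\quad\text{for a deterministic }J=o\{(rw/n)^{1/2}\}.\tag{4.13}$$

*Step 2: consequence of* (4.13). Let $\Gamma$ be the union of the bins contained in $(-r/2,r/2)\times(w/4,3w/4)$. Then $|\Gamma|\asymp rw$. The variable $Z=\xi(\Gamma)$ is $N(0,\sigma^2|\Gamma|/n)$ and is independent of $\xi-Z1_\Gamma/|\Gamma|$. Condition on the latter.

As a function of $Z$, $W(F)$ has slope $-|F\cap\Gamma|/|\Gamma|$. This is $o(1)$ uniformly on $\mathcal C_0$, and $-1+o(1)$ uniformly on $\mathcal C_1$. So $k_0-k_1$ increases with $Z$ at rate at least $\frac12$, and
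$$P(|k_0-k_1|\le J)\le CJ\{n/(rw)\}^{1/2}\to0.$$

Take a maximal family of windows whose doubles are disjoint. If two doubles meet, their directions differ by $O(r+H)$. By (4.11), each then lies in a fixed dilate of the other. Fixed dilates of the family therefore cover $U'$, so it has at least $c/(rH)$ members.

Different windows involve different bins, so their variables $k_0-k_1$ are independent. With high probability, at least half of them exceed $J$ in absolute value. By (4.13), (4.12) fails in those windows, and
$$\int_U|\tilde g-g|\ge c\,wv/(rH).\tag{4.14}$$

*Step 3: the case $\lambda<\lambda_n$.* Take $r=H=n^{-1/4}$, $w=rL^{-9}$ and $v=w^2$. Let $\mathcal C_j$ contain all sets satisfying the conditions of Step 1. Let $\varphi$ vanish on $\partial Q$, with $|\nabla\varphi|\le C/r$.

Assume (4.12). Given $E=E_j$ and $F\in\mathcal C_{1-j}$, use $f=\varphi1_F+(1-\varphi)1_E$ as a competitor in (2.2). The sets differ in $Q$ on an area $O(rw)$, so the term containing $\nabla\varphi$ costs at most $C\lambda w$. Since $|t_j-\bar g|\le C(|y|+w)$, the deterministic part of the integral changes by at most $Cw^2r$. Thus
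$$k_j\le W(E)\le W(F)+J,\qquad J=C(\lambda w+w^2r).$$
Here $J\{n/(rw)\}^{1/2}=O(L^{-1/2})$. This proves (4.13), and (4.14) gives the bound $L^{-C}n^{-1/4}$.

*Step 4: the case $\lambda_n\le\lambda\le n^{-2/7}L^3$.* The cost $\lambda w$ is now too large. We reduce it to $\lambda sw$ by passing through a ramp. Take
$$w=L^{-15}\delta_\lambda,\qquad H=L^4\delta_\lambda,\qquad r=L^{-10}\lambda^{1/2},$$
$$\ell=w/s=L^{-17}\lambda^{1/2},\qquad\alpha=(w/H)^2,\qquad v=\ell w(w/H)^3.$$
These choices satisfy (4.11).

Let $\mathcal C_j$ consist of the sets that satisfy the conditions of Step 1, contain $Q\cap\{y<-H/2\}$, and miss $\{y>H/2\}$. By (3.3), $|\tilde g-g|=o(H)$ on $Q$. So (4.12) implies $E_j\cap Q\in\mathcal C_j$.

Let $\varphi=\varphi(u)$ equal 1 for $|u|\le r-\ell$. In the transition zone $Q'=Q\cap\{|u|>r-\ell\}$, let it equal $\sin^2\{\pi(r-|u|)/(2\ell)\}$. Put $\chi=\varphi(1-\varphi)$, so that $(\varphi')^2\le C\chi/\ell^2$.

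Let $p_h(y)$ decrease linearly from 1 at $-h$ to 0 at $h$, and be constant outside that interval. Put
$$p=(1-\alpha)p_{2w}+\alpha p_{H/2}.$$
For $|y|<2w$ we have $|p'|\ge c/w$. For $2w<|y|<H/2$ we have $|p'|=\alpha/H$, and there any $F\in\mathcal C_0\cup\mathcal C_1$ satisfies $|1_F-p|\le\alpha$ off its misfit. For $|y|>H/2$ we have $1_F=p$. Therefore, with $0/0=0$,
$$\int_{Q'}\frac{(1_F-p)^2}{|p'|}\le C\Big(w^2\ell+\alpha H^2\ell+\frac{vH}\alpha\Big)\le Cw^2\ell,\qquad\int_{Q'}|1_F-p|\le Cw\ell.\tag{4.15}$$

Assume (4.12). Given $E=E_j$ and $F\in\mathcal C_{1-j}$, define
$$f=\varphi1_F+\chi p+(1-\varphi)^21_E$$
in $Q$, and put $f=1_E$ elsewhere. The three weights sum to 1, and no jump is created on $\partial Q$. In $Q$,
$$Df=\varphi D1_F+(1-\varphi)^2D1_E+(q,\chi p')\,du\,dy,$$
$$q=\varphi'\{1_F-p-2(1-\varphi)(1_E-p)\}.$$
Now $|(q,\chi p')|\le\chi|p'|+q^2/(2\chi|p'|)$. By (4.15), the last term has integral at most $Cw^2/\ell=Csw$. Hence
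$$|Df|-|D1_E|\le\int_Q\varphi|D1_F|-\int_Q\varphi|D1_E|-X+Csw,\tag{4.16}$$
where, with $\nu$ the outer normal of $E$,
$$X=\int_Q\chi|D1_E|-\int\chi\,du=\int_Q\chi(1-\nu_y)|D1_E|\ge0.$$

Next, $f-1_E=\varphi(1_F-1_E)-f_0$, where $f_0=\chi(1_E-p)$ in $Q$ and $f_0=0$ elsewhere. Apply (4.3) to $f_0$, using a rotated square of size 1 with the lines $y=\text{const}$ as leaves. Only polynomially many such charts are needed. By (4.15) and the inequality $s|\nu_u|\le1-\nu_y+s^2/2$,
$$sT(f_0)+s^2|Df_0|+s\|f_0\|_1\le C(X+s^2\ell+sw).$$
Since $s^2\ell=sw$, we obtain
$$|\xi(f_0)|\le\lambda X+C\lambda sw.\tag{4.17}$$
Finally,
$$\int|t_j-\bar g|\,|f-1_E|\le C(w^2r+Hv+\alpha H^2r)\le Cw^2r.\tag{4.18}$$

Insert (4.16)–(4.18) in the minimality property (2.2). The terms in $X$ cancel, leaving
$$k_j\le W(E)\le W(F)+J,\qquad J=C(\lambda sw+w^2r).$$
Since $s=L^2\delta_\lambda\lambda^{-1/2}$ and $n\delta_\lambda^3\lambda^{1/2}=1$, we have $J\{n/(rw)\}^{1/2}=O(L^{-1/2})$. This proves (4.13). The right side of (4.14) is
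$$cw(\ell/r)(w/H)^4\ge L^{-C}\delta_\lambda,$$
which completes the proof. ∎

### 4.6. Proof of Theorem 3.5

The $\ell^1$ variation satisfies the coarea formula, so (2.2) holds for it. So does (4.10). As the estimator is constant on bins, (4.10) also controls the supremum norm, at the cost of a factor $n^{1/2}$. We may therefore again fix $\lambda$.

Let $U'$ be a small closed disc, interior to $U$, near which $g$ is $C^2$ and both partial derivatives are nonzero. Define $W$ using the $\ell^1$ variation. For $\lambda<\lambda_n$, Steps 1–3 above apply unchanged.

For $\lambda_n\le\lambda\le1$, take $r=n^{-1/4}$, $w=rL^{-9}$, $H=4w$ and $v=0$. Keep the coordinate $y$, and let $e$ be the vector of signs of the components of $\nabla y$. Take $u$ to be a linear coordinate with $|\nabla u|=1$ and $e\cdot\nabla u=0$. The windows are now parallelograms with angles bounded away from zero. Replace (4.12) by
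$$\sup_Q|\tilde g^{\,\square}-g|<aw/8.\tag{4.19}$$
This makes both misfits null.

Repeat Step 4 with $p=p_{2w}$ and
$$\varphi(u)=\big[1+\exp\{c_1(|u|-3r/4)/w\}\big]^{-1}.$$
Because $r/w=L^9$, this function is within $n^{-10}$ of 1 for $|u|\le r/2$, and within $n^{-10}$ of 0 at $|u|=r$. The jump at the sides of $Q$ is therefore negligible, and Step 2 is unaffected. Also $|\varphi'|=c_1\chi/w$, whence $\int\chi\,du\le Cw$ and $|q|\le12c_1\chi|p'|$.

For small $c_1$, the vector $\chi p'\nabla y+q\nabla u$ lies in the same closed quadrant as $-\nabla y$. Its $\ell^1$ norm is thus its inner product with $-e$, which equals $\chi|\nabla p|_1$. So (4.16) holds for the $\ell^1$ variation, with $O(n^{-10})$ in place of $Csw$, and with
$$X=\int_Q\chi|D1_E|_1-\int_Q\chi|\nabla p|_1=\int_Q\chi\,(|\nu|_1-e\cdot\nu)\,|D1_E|\ge0.$$
The second equality uses $e\cdot\nabla\chi=0$.

We have $|Df_0|+\|f_0\|_1\le C(X+w)$. Since $\lambda\ge\lambda_n$, (4.2) gives
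$$|\xi(f_0)|\le\lambda X+CL^2n^{-1/2}w.$$
Hence (4.19) implies
$$|k_0-k_1|\le C(L^2n^{-1/2}w+w^2r)=o\{(rw/n)^{1/2}\}.$$
Apply Step 2 to $n^c$ well-separated windows. With high probability, (4.19) fails in at least one of them, and the theorem follows. ∎
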